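# No-regret Learning in PL-concave Games: The Minimax Regret Is $\kappa^{\Theta(\kappa)}\log T$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex-concave games can be solved by letting each player minimize regret on its own. We ask whether the minimizing player can still do so when the objective is linear in the maximization variable and only satisfies the Polyak-Łojasiewicz (PL) condition in the minimization variable. The player sees the value and gradient of its current loss at the point it plays, and nothing else. We show that every deterministic strategy can be forced to have linear regret. We then give a randomized method with regret $\kappa^{\mathcal O(\kappa)}\log T$ in every dimension, where $\kappa$ is the condition number. Finally, we prove that in high dimension every randomized strategy has worst-case regret $\kappa^{\Omega(\kappa)}\log T$. Thus the logarithmic regret of strongly convex learning survives under the PL condition. Its coefficient, however, is superexponential in $\kappa$, although the best point in hindsight can be computed with $\mathcal O(\kappa\log(1/\epsilon))$ gradients of the average loss.

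## 1 Introduction

Boroun, Alizadeh and Jalilzadeh [1] study the saddle point problem

$$\min_{x\in\mathbb R^D}\max_{y}\ \mathcal L(x,y)-h(y),\tag{1}$$

where $h$ is convex, $\mathcal L$ is linear in $y$, and $\mathcal L(\cdot,y)$ is smooth and satisfies the PL condition. We impose these conditions for $y\in Y\triangleq\operatorname{dom}h$. Together they say that the losses $\mathcal L(\cdot,y)$ form a *convex family of nonconvex PL functions*. This is a real restriction, since an average of PL functions is in general not PL.

**Example 1 (Adversarial reweighting).** Let $\mathcal L(x,y)=\sum_iy_i\ell_i(x)$, where $y$ ranges over a convex set of weight vectors, as in distributionally robust optimization. The requirement is that every admissible reweighting of the training loss be PL.

**Example 2 (Hidden strong convexity).** Let $\mathcal L(x,y)=g(q(x))+\langle y,q(x)\rangle$, where $g$ is $\mu_1$-strongly convex and the Jacobian of the unknown map $q$ satisfies $q'(x)q'(x)^\top\succeq\mu_2I$. Then each $\mathcal L(\cdot,y)$ is PL with constant $\mu_1\mu_2$.

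In a convex-concave game the players need not cooperate. Each has a strategy with sublinear regret against *any* opponent, and any two such strategies solve the game on average [2, 3]. The method of [1] works differently: its dual player applies a large momentum, tuned to the stepsize and the PL constant of the primal player. This raises the question studied here.

> *Can the PL player in (1) achieve small regret on its own, from one gradient per round, whatever the opponent does?*

### 1.1 Related Works

**Online nonconvex learning.** Strongly convex losses admit regret $\mathcal O(\log T)$, with a coefficient inversely proportional to the modulus [4]. For general nonconvex losses, sublinear regret is possible with an offline optimization oracle [5, 6], and randomization is necessary [6]. Alternatively, one can replace regret by a stationarity measure [7].

The closest work concerns hidden-convex losses. Ghai, Lu and Hazan [8] obtain regret $\mathcal O(T^{2/3})$ for online gradient descent when the reparameterization induces a Hessian metric. Barakat et al. [9] improve this to $\mathcal O(\sqrt T)$, and show that online gradient descent can have linear regret without that condition. These papers work on compact domains without strong convexity, so their classes and ours are not nested. We need no reparameterization, and our lower bounds cover all algorithms. Pedramfar et al. [10] separate offline from online optimization for a class in which sums are hard to minimize. In our class every sum is easy to minimize.

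**PL condition.** Gradient descent minimizes a smooth PL function in $\mathcal O(\kappa\log(1/\epsilon))$ steps [11], and this is optimal [12]. Tracking bounds for time-varying PL losses, such as [13], depend on the drift of the losses. We make no assumption on the drift.

**Table 1.** Regret against the best fixed point.

| References | Losses | Information | Regret |
|---|---|---|---|
| [4] | strongly convex | one gradient | $\mathcal O(\log T)$ |
| [6] | Lipschitz, nonconvex | offline oracle | $\mathcal O(\mathrm{poly}(D)\sqrt T)$ |
| [8], [9] | hidden convex, Hessian metric | one gradient | $\mathcal O(T^{2/3})$, $\mathcal O(\sqrt T)$ |
| This paper, deterministic | convex PL family | one gradient | $\Theta(T)$ |
| This paper, randomized | convex PL family | one gradient | $\kappa^{\Theta(\kappa)}\log T$ |

### 1.2 Contributions

(i) We give a randomized method with regret $\kappa^{\mathcal O(\kappa)}\log T$ against adaptive opponents. (ii) We prove a lower bound $\kappa^{\Omega(\kappa)}\log T$, even against oblivious opponents. The superexponential factor therefore multiplies $\log T$, and cannot be confined to a start-up cost. (iii) We show that deterministic strategies have linear regret already for a constant condition number.

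Several ingredients have precedents. Learners arranged in a tree of time scales appear in work on swap regret [14, 15]. Hiding coordinates by a random rotation is standard [16, 17], and noise is used to slow their discovery in [18]. Geometrically shrinking scales appear in the PL lower bound of [12].

## 2 Preliminaries

**Notations.** Norms are Euclidean, and $r_+=\max\{r,0\}$. We write $\gamma_f(x)\triangleq f(x)-\min f$. The letter $C$ denotes a positive absolute constant that may change from line to line.

**Assumption 1.** The set $Y$ is convex and $\mathcal L$ is affine in $y$. Every $f$ in the convex set $\mathcal F\triangleq\{\mathcal L(\cdot,y):y\in Y\}$ attains its minimum, has an $L$-Lipschitz gradient, and satisfies

$$\tfrac12\|\nabla f(x)\|^2\ge\mu\,\gamma_f(x)\quad\text{for all }x,\qquad\qquad\gamma_f(0)\le\Delta .$$

We put $\kappa\triangleq L/\mu\ge1$.

**Definition 1.** In round $t=1,\dots,T$, the opponent chooses $f_t\in\mathcal F$ and the learner simultaneously chooses $x_t\in\mathbb R^D$. The learner then observes $f_t(x_t)$ and $\nabla f_t(x_t)$. It knows $L,\mu,\Delta,T$, but neither $\mathcal L$ nor the opponent's choices. An *adaptive* opponent may use $x_1,\dots,x_{t-1}$, while an *oblivious* one fixes its sequence in advance. The regret is

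$$\mathrm{Reg}_T\triangleq\sum_{t=1}^Tf_t(x_t)-\min_x\sum_{t=1}^Tf_t(x).$$

The term $h(y_t)$ would cancel in this difference. Rescaling $f$ and $x$ changes $L$ and $\Delta$ arbitrarily while preserving $\kappa$ and $\mathrm{Reg}_T/\Delta$.

## 3 Gradient Descent on a Tree of Time Scales

Set

$$q=10^{-5}\kappa^{-3},\qquad J=\lceil40\kappa\ln(1/q)\rceil,\qquad p=q/J,\qquad b_0=\lceil96J2^J\kappa^2/(pq)\rceil .$$

An *epoch* is an interval $I_\emptyset$ of $2^Jb$ rounds. For each binary word $w$ of length $|w|<J$, let $I_{w0}$ and $I_{w1}$ be the first and second halves of $I_w$. Words of length $J$ are *leaves*, and their intervals have $b$ rounds. Each word has an *anchor* $z_w$ and a gradient estimate $\hat g_w\triangleq|I_w|^{-1}\sum_{t\in I_w}\hat g_{t,w}$.

**Algorithm 1: Epoch$(z,b)$**

1. Let $z_\emptyset=z$. When $I_{w0}$ starts, set $z_{w0}=z_w$. When $I_{w1}$ starts, set $z_{w1}=z_w-\hat g_{w0}/(20L)$.
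2. In round $t$, the $i$-th round of a leaf $w$:
   - Let $x_t^+=z_w-\frac{1}{L(b+i-1)}\sum_{t'\in I_w,\,t'<t}\hat g_{t',w}$.
   - Draw $j=0$ with probability $1-q$, and each $j\in\{1,\dots,J\}$ with probability $p$.
   - If $j=0$, play $x_t=x_t^+$. Otherwise play $x_t=z_v$, where $v$ is the prefix of $w$ of length $j$, and set $\hat g_{t,v}=\nabla f_t(x_t)/p$.
   - Set all remaining $\hat g_{t,\cdot}$ to zero.
3. Return the anchor of a uniformly random leaf.

**Algorithm 2: Restarted tree descent**

1. Let $z=0$.
2. For $k=0,1,\dots$, let $b=\min\{2^kb_0,\lfloor2^{-J}T_{\rm left}\rfloor\}$, where $T_{\rm left}$ is the number of remaining rounds. If $b\ge b_0$, replace $z$ by Epoch$(z,b)$. Otherwise play $0$ until the end.

**Remark 1.** Going down one level of the tree imitates one gradient step. The step is learned on the first half of an interval and used on the second half, so the opponent can spoil it by making the two halves disagree. Disagreement, however, enlarges the gradients at the next level, and the descent there pays for the damage. Restarts produce the logarithmic bound: an epoch can hand a poor starting point to its successor only if the learner is compensated by negative regret.

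## 4 Regret Analysis

The proofs are in the appendix.

**Theorem 1.** Under Assumption 1, in every dimension and against every adaptive opponent, Algorithm 2 satisfies

$$\mathbb E[\mathrm{Reg}_T]\le2^Jb_0\,\Delta\,(\log_2T+4)\le(2\kappa)^{C\kappa}\Delta\log(2T).$$

**Theorem 2.** There are absolute constants $c_0,\kappa_0>0$ such that, for all $\kappa\ge\kappa_0$ and $T\ge\kappa^\kappa$, there is a dimension $D$ with the following property. For every randomized learner, some game satisfying Assumption 1 and some oblivious opponent give

$$\mathbb E[\mathrm{Reg}_T]\ge\kappa^{c_0\kappa}\Delta\log T .$$

In this range the dimension-free minimax regret is therefore $\kappa^{\Theta(\kappa)}\Delta\log T$.

The game in Theorem 2 has the form of Example 1. Its building block is a family of $\kappa^{\Theta(\kappa)}$ functions, indexed by the leaves of a tree and sharing a hidden minimizer. Each function reveals that minimizer only through directions that the learner has not yet found. Mixtures remain PL because every distribution on the leaves has a heavy leaf or a subtree of intermediate mass. Random linear terms then slow the learner down, which lets us repeat the construction on logarithmically many time scales.

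**Theorem 3.** For $\kappa\ge\kappa_0$ and $D\ge T+2$, every deterministic learner has $\mathrm{Reg}_T\ge\frac45\Delta T$ against some oblivious opponent, in some game satisfying Assumption 1 with $Y\subset\mathbb R^2$.

Always playing $0$ has regret at most $\Delta T$, so deterministic learning is essentially no better than not moving.

## 5 Concluding Remarks

The PL player in (1) has a no-regret strategy with logarithmic regret, but it must randomize and pay a factor $\kappa^{\Theta(\kappa)}$. Consequently, polynomial guarantees for (1) cannot be derived from a worst-case regret bound for this player with gradient feedback alone. This does not conflict with methods such as [1], in which the players are coordinated.

We have not determined the constant in the exponent, nor the smallest dimension in which Theorem 2 holds. Objectives that are concave but not affine in $y$ also remain open, because their averages over time need not be PL.

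## APPENDIX

### A. The upper bound

Normalize $L=1$, and subtract constants so that $f(0)=0$ for $f\in\mathcal F$. Smoothness and the PL condition give

$$\tfrac12\|\nabla f\|^2\le\gamma_f\le\tfrac\kappa2\|\nabla f\|^2 .\tag{2}$$

Let $\Gamma(x)\triangleq\sup_{f\in\mathcal F}\gamma_f(x)$. By (2), each $\sqrt{\gamma_f}$ is $2^{-1/2}$-Lipschitz, and hence so is $\sqrt\Gamma$. The first lemma transfers accuracy from one member of $\mathcal F$ to another.

**Lemma 1.** For $f,g\in\mathcal F$ and all $x,z$,

$$\gamma_g(x)\le16\kappa^2\gamma_f(x)+8\kappa\gamma_f(z)+2\gamma_g(z).$$

In particular, taking $z=0$ gives $\Gamma(x)\le16\kappa^2\gamma_f(x)+10\kappa\Delta$.

*Proof.* Let $\theta=1/(4\kappa)$ and $F=(1-\theta)f+\theta g\in\mathcal F$. By (2),

$$\theta\gamma_g(x)-\gamma_f(z)-\theta\gamma_g(z)\le F(x)-F(z)\le\kappa\big(\|\nabla f(x)\|^2+\theta^2\|\nabla g(x)\|^2\big)\le2\kappa\gamma_f(x)+\tfrac\theta2\gamma_g(x).$$

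Rearranging proves the claim. ∎

Let $x^*$ minimize $\sum_{t\le T}f_t$, and fix an epoch with $b\ge b_0$. Let $f_w\in\mathcal F$ be the average of $f_t$ over $I_w$, and put $g_w=\nabla f_w(z_w)$. With $\mathbb E_j$ denoting the expectation of the average over words of length $j$, define

$$F_j=\mathbb E_jf_w(z_w),\qquad G_j=\mathbb E_j\|g_w\|^2,\qquad M_j=\mathbb E_j\min f_w,\qquad A_j=F_j-M_j,$$

$$F^*=\mathbb Ef_\emptyset(x^*),\qquad V=F^*-M_0,\qquad B=F^*-M_J,\qquad W=A_J+B .$$

The sequence $M_j$ is nonincreasing, so $0\le V\le B$. By (2), $G_j/2\le A_j\le\kappa G_j/2$.

**Lemma 2.** The expected average of $f_t(x_t)-f_t(x^*)$ over the epoch is at most

$$6qA_0-\frac V4-\frac{W}{96\kappa}+\frac{b_0}{b}\Delta .$$

*Proof.* **Estimation errors.** Let $\varepsilon_w=\hat g_w-g_w$ for $|w|\ge1$. The anchor $z_w$ is fixed before $I_w$ starts, and the draw in round $t$ is independent of $f_t$ and of the past. Hence $\varepsilon_w$ is an average of martingale differences, and

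$$\mathbb E\|\hat g_{t,w}\|^2\le2\,\mathbb E\Gamma(z_w)/p,\qquad\mathbb E\|\varepsilon_w\|^2\le2\,\mathbb E\Gamma(z_w)/(pb).$$

Since $pb\ge1$, we get $\mathbb E\|\hat g_{w0}\|^2\le8\,\mathbb E\Gamma(z_w)$. The Lipschitz bound on $\sqrt\Gamma$ and Minkowski's inequality give $\mathbb E\Gamma(z_{w1})\le1.1^2\,\mathbb E\Gamma(z_w)$. Therefore, for all nonempty $w$,

$$\mathbb E\|\varepsilon_w\|^2\le\frac{2\,\mathbb E\Gamma(z_w)}{pb}\le\nu\triangleq\frac{2^{J+1}\mathbb E\Gamma(z_\emptyset)}{pb}.$$

Lemma 1 with $f=f_\emptyset$ and the choice of $b_0$ yield

$$3J\nu\le qA_0+b_0\Delta/b .\tag{3}$$

**One level.** Let $\eta=1/20$ and $|w|<J$. Write $u=g_{w0}$, $u'=\nabla f_{w1}(z_w)$, $\varepsilon=\varepsilon_{w0}$, and

$$Q=\tfrac12(\|u\|^2+\|u'\|^2),\qquad Q'=\tfrac12(\|g_{w0}\|^2+\|g_{w1}\|^2).$$

Since $g_w=(u+u')/2$, we have $\langle u,u'\rangle=2\|g_w\|^2-Q$. Smoothness and $\|u'\|\|\varepsilon\|\le\eta\|u'\|^2+5\|\varepsilon\|^2$ give

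$$\begin{aligned}\tfrac12\big(f_{w0}(z_{w0})+f_{w1}(z_{w1})\big)&\le f_w(z_w)-\tfrac\eta2\langle u',u+\varepsilon\rangle+\tfrac{\eta^2}4\|u+\varepsilon\|^2\\&\le f_w(z_w)-\eta\|g_w\|^2+\tfrac\eta2\big(1.1\,Q+6\|\varepsilon\|^2\big).\end{aligned}$$

From $\|u'-g_{w1}\|\le\eta\|u+\varepsilon\|$ we get $(1-\eta)\sqrt Q\le\sqrt{Q'}+\eta\|\varepsilon\|$, and so $Q\le1.17\,Q'+0.06\|\varepsilon\|^2$. Averaging gives $F_{j+1}\le F_j-\eta G_j+\frac34\eta G_{j+1}+\nu$. In terms of the potential $P_j\triangleq F_j-\frac3{80}G_j$, this reads

$$P_{j+1}\le P_j-G_j/80+\nu .\tag{4}$$

Now $G_j\ge2A_j/\kappa$ and $A_j\ge P_j-M_0$, so

$$P_j-M_0\le\Big(1-\frac1{40\kappa}\Big)^jA_0+j\nu,\qquad\text{and in particular}\qquad P_J-M_0\le qA_0+J\nu .\tag{5}$$

Summing (4) and using $G_J/80\le P_J-M_J$ gives $\sum_{j\le J}G_j/80\le A_0+B+J\nu$. With (5), this bounds the cost of playing an anchor:

$$F_j-F^*\le4(A_0+B+J\nu)\qquad(0\le j\le J).\tag{6}$$

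**Inside a leaf.** Fix a leaf $w$. Let $Z_i$ be the sum of its first $i$ estimates $\hat g_{t,w}$. Put $m_i=b+i-1$ and $u_i=-Z_{i-1}/m_i$, so that $x_t^+=z_w+u_i$. Then

$$\langle\hat g_{t,w},u_i\rangle+\tfrac12\|u_i\|^2=\frac{\|Z_{i-1}\|^2-\|Z_i\|^2+\|\hat g_{t,w}\|^2}{2m_i}+\frac{\|Z_{i-1}\|^2}{2m_i^2}.$$

Since $m^{-1}+m^{-2}\le(m-1)^{-1}$, the sum over the leaf telescopes to at most $-\frac b4\|\hat g_w\|^2+\frac1{2b}\sum_t\|\hat g_{t,w}\|^2$.

Let $X$ be the expected average of $f_t(x_t^+)$ over the epoch. Smoothness, unbiasedness of $\hat g_{t,w}$, and $\|\hat g_w\|^2\ge\frac12\|g_w\|^2-\|\varepsilon_w\|^2$ give $X\le F_J-G_J/8+\nu$. Using (5) for the first inequality below, we obtain

$$X-F^*\le qA_0-V-\frac{A_J}{6\kappa}+2J\nu,\qquad\qquad X-F^*\le A_J-B+\nu .$$

Combining these with weights $1-\frac1{24\kappa}$ and $\frac1{24\kappa}$ gives

$$X-F^*\le qA_0-\frac V2-\frac W{24\kappa}+2J\nu .$$

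The quantity to be bounded is $(1-q)(X-F^*)+p\sum_{j=1}^J(F_j-F^*)$. By (6) and $4q\le1/(96\kappa)$, it is at most $5qA_0-V/4-W/(96\kappa)+3J\nu$. Now apply (3). ∎

**Proof of Theorem 1.** Mark the quantities of the next epoch by a prime. Let $\bar z$ minimize $f_\emptyset$, and let $w$ be the returned leaf, which is independent of the rounds of the current epoch. Two applications of Lemma 1 give

$$\gamma_{f'_\emptyset}(z_w)\le16\kappa^2\gamma_{f_w}(z_w)+8\kappa\gamma_{f_w}(\bar z)+2\gamma_{f'_\emptyset}(\bar z),\qquad\gamma_{f'_\emptyset}(\bar z)\le8\kappa\gamma_{f_\emptyset}(x^*)+2\gamma_{f'_\emptyset}(x^*).$$

Taking expectations,

$$A_0'\le16\kappa^2A_J+8\kappa(B-V)+16\kappa V+4V'\le16\kappa^2W+4V'.$$

Since $b'\le2b$, the choice of $q$ yields

$$6q\,b'A_0'\le\frac{bW}{96\kappa}+\frac{b'V'}4 .$$

Multiply the bound of Lemma 2 by the epoch length $2^Jb$ and sum over epochs. Every term involving $A_0$ is cancelled, except that of the first epoch, where $A_0\le\Delta$ and $b=b_0$. That term is at most $2^Jb_0\Delta$. There are at most $\log_2T+2$ epochs, and each contributes a further $2^Jb_0\Delta$. Fewer than $2^Jb_0$ rounds remain at the end, and each costs at most $\Delta$. Finally, $J=\mathcal O(\kappa\log(2\kappa))$. ∎

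### B. The randomized lower bound

The notation of Section 3 and Appendix A is not used here. Bounds on second derivatives are meant almost everywhere.

Let $n$ be a sufficiently large integer, and set

$$J=\lfloor\tfrac n4\ln n\rfloor,\qquad M=2^J,\qquad d=n^{-1/4},\qquad\ell=\sqrt n .$$

Take the binary tree of depth $J$ and number its leaves $1,\dots,M$ from left to right. Write $w\preceq i$ if node $w$ is leaf $i$ or an ancestor of it, and $w\prec i$ if it is a proper ancestor. A node $w$ of depth $j$ has scale $\delta_w=\delta_j=\exp(-j/n)\in[d,1]$. Note that $\sum_{l\ge j}\delta_l^2\le n\delta_j^2$.

The variable $v\in\mathbb R^m$ consists of a coordinate $s$ and two coordinates $a_w,e_w$ for each node. Fix a smooth nonincreasing function $\omega$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define

$$H(r)=\int_0^r\min\{1,\rho_+\}\,d\rho,\qquad\varphi(s)=\int_s^\infty\min\{1,(\rho-d)_+,(\ell+3-\rho)_+\}\,d\rho,$$

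$$\chi(s)=\omega\big((s-2)/\ell\big),\qquad K_i=\{v:\ e_w-s\le\delta_w\text{ for all }w\preceq i\}.$$

For a leaf $i$ and $\tau\in[d,\ell+3]$, let

$$\begin{aligned}S_i^\tau(v)={}&\varphi(s)+C_0(s-\tau)_+^2+\sum_{w\preceq i}\delta_w^2H\Big(6\chi(s)-\frac{a_w}{\delta_w}\Big)\\&+\frac12\sum_{w\not\prec i}(a_w-e_w-\delta_w)_+^2+\frac12\operatorname{dist}^2(v,K_i).\end{aligned}$$

We have $|\chi'|^2+|\chi''|\le C/n$ and $\sum_{w\preceq i}\delta_w^2\le n$. Hence the Hessian of the sum involving $H$ is bounded by $C$. It is a positive semidefinite matrix plus a term of size at most $C$ in the $(s,s)$ entry. Fix the absolute constant $C_0$ so that $S_i^\tau$ is convex on $\{s\ge\tau\}$. Then:

- $S_i^\tau$ is nonnegative, has a $C$-Lipschitz gradient, and satisfies $S_i^\tau(0)\le7n$.
- $S_i^\tau$ is also convex on $\{s\le d\}$ and on $\{s\ge\ell+2\}$. In particular, $S_i^d$ is convex everywhere.

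**Lemma 3.** For every probability vector $\pi$ and every $\tau$, the function $F=\frac1{2n}\|v\|^2+\sum_i\pi_iS_i^\tau$ satisfies $\gamma_F\le Cn\|\nabla F\|^2$.

*Proof.* Let $s_1=\min\{\tau,\ell+2\}$ and $g=\|\nabla F(v)\|$. We show that $g>0$ and $F(v)\le Cng^2$ whenever $s\le s_1$. This suffices, because $F\ge0$ and the minimizer must then lie in $\{s\ge s_1\}$, where $F$ is $\frac1n$-strongly convex.

*Case $2\le s\le s_1$.* Here $\partial_sF\le s/n-1\le-\frac12$. Strong convexity in $(a,e)$ gives $F(v)\le F(s,0,0)+ng^2/2\le Cn+ng^2/2\le Cng^2$.

*Case $s\le\min\{2,s_1\}$.* Let $\pi_w=\sum_{i\succeq w}\pi_i$. Put $\bar\pi_w=1-\pi_w$ for internal nodes and $\bar\pi_w=1$ for leaves. Let $r_w=(a_w-e_w-\delta_w)_+$.

The gradient of $\frac12\operatorname{dist}^2(\cdot,K_i)$ has entries $\lambda_{i,w}\ge0$ at $e_w$, which vanish unless $w\preceq i$, and the entry $-\sum_w\lambda_{i,w}$ at $s$. Subtracting this gradient from $v$ gives a point of $K_i$. Thus $e_w-s-\delta_w\le2\sum_{w'}\lambda_{i,w'}$ for $w\preceq i$. With $\lambda_w=\sum_i\pi_i\lambda_{i,w}$ and $\lambda=\sum_w\lambda_w$, we obtain

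$$\pi_w(e_w-s-\delta_w)\le2\lambda .\tag{7}$$

The partial derivatives of $F$ are

$$\begin{aligned}\partial_sF&=s/n-\min\{1,(s-d)_+\}-\lambda,\\\partial_{e_w}F&=e_w/n-\bar\pi_wr_w+\lambda_w,\\\partial_{a_w}F&=a_w/n+\bar\pi_wr_w-\pi_w\delta_wH'(6-a_w/\delta_w).\end{aligned}$$

Put $\bar g=g+2/n$. The first identity gives $\lambda\le\bar g$, $|\varphi'(s)|\le\bar g$ and $s\le d+2\bar g$.

Call a node $w$ *good* if $\pi_w\ge\frac13$ and $\delta_w\ge100\bar g$. For a good node, (7) gives $e_w\le d+\delta_w+8\bar g\le3\delta_w$. The second identity then gives

$$\bar\pi_wr_w\le|\partial_{e_w}F|+\lambda_w+3\delta_w/n\le3\bar g .$$

If $a_w\le5\delta_w$, the third identity gives $\partial_{a_w}F\le6\bar g-\delta_w/3<-g$, which is impossible. So $a_w>5\delta_w$ and $r_w\ge\delta_w$. Consequently

$$\bar\pi_w\delta_w\le|\partial_{e_w}F|+\lambda_w+3\delta_w/n\le3\bar g .\tag{8}$$

In particular $\bar\pi_w\le0.03$. A good node is therefore internal, and its heavier child has mass at least $\frac13$.

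Follow heavier children from the root until the first node $w_j$ that is not good. Its mass is at least $\frac13$, so $d\le\delta_j<100\bar g$. For large $n$ it follows that

$$g\ge d/200,\qquad\bar g\le2g,\qquad ng^2\ge\sqrt n/C.\tag{9}$$

Let $v^\circ$ have $a_w=6\delta_w$ on the good nodes $w_0,\dots,w_{j-1}$ of this path, and all other coordinates zero. Summing level by level,

$$(F-\varphi)(v^\circ)\le18+19\sum_{l<j}\bar\pi_{w_l}\delta_l^2+6n\delta_j^2 .$$

By (8) and the Cauchy-Schwarz inequality, the middle sum is at most $(g+\lambda+3/\sqrt n)\sqrt n$. By (9), $(F-\varphi)(v^\circ)\le Cng^2$.

Finally, $F-\varphi$ is $\frac1n$-strongly convex on $\{s\le2\}$, and its gradient at $v$ has norm at most $3g$. Hence

$$F(v)\le\varphi(s)+(F-\varphi)(v^\circ)+\tfrac92ng^2\le Cng^2,$$

where we used $\varphi\le\sqrt n+2$ and (9). ∎

**The hidden minimizer.** Let $s^*$ minimize $\psi(s)=s^2/(2n)+\varphi(s)$, and let $F^*=\psi(s^*)$. We have $\psi(\ell+3)\le1$. Moreover, $\psi\ge\ell$ on $s\le2$, and $\psi$ decreases on $[2,\ell+2]$. Thus $s^*\in[\ell+2,\ell+3]$ and $F^*\le1$. All the functions $\frac1{2n}\|v\|^2+S_i^{\ell+3}$ therefore have minimum $F^*$ at $v^*=(s^*,0,0)$.

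Assign a *stage* to each coordinate:

- $\mathrm{st}(a_w)$ is the first leaf below $w$;
- $\mathrm{st}(e_w)$ is one more than the last leaf below $w$;
- $\mathrm{st}(s)=\infty$.

Call $v$ *$i$-quiet* if $|v_c|<d/2$ for every coordinate $c$ with $\mathrm{st}(c)\ge i$. If $v$ is $i$-quiet, then

$$S_i^\tau(v)\ge\varphi(0)\ge F^*+\ell,\qquad\partial_cS_i^\tau(v)=0\quad\text{whenever }\mathrm{st}(c)>i .\tag{10}$$

Indeed, $\varphi$, $\chi$ and $(s-\tau)_+$ are constant near $v$, and $v$ is interior to $K_i$. The terms with $H$ involve only coordinates $a_w$ of stage at most $i$. In a term $(a_w-e_w-\delta_w)_+^2$ with $w\not\prec i$, either both coordinates have stage at most $i$, or both have stage at least $i$. In the latter case the term vanishes near $v$.

We next add a variable $u$ in which arbitrary linear terms are harmless. We also switch the construction off far from the origin, so that large queries cannot amplify a weak signal.

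**Lemma 4.** There are $R,G\in[1,n^C]$ and functions $\Psi_1,\dots,\Psi_M$ of $x=(u,v)$, depending on $u$ only through $\|u\|$, with the following properties for $u$ of any dimension.

(a) Each $\nabla\Psi_i$ is $C$-Lipschitz. For every probability vector $\pi$ and every $\xi$, the function $f=\sum_i\pi_i\Psi_i+\langle\xi,u\rangle$ attains its minimum and satisfies $\gamma_f\le Cn\|\nabla f\|^2$.

(b) $\Psi_i(x)\ge\max\{F^*,\|x\|^2/(2n)\}$, and $\Psi_i(0,v^*)=F^*$.

(c) $\nabla\Psi_i(x)=\alpha x+(0,\zeta)$ for a scalar $\alpha$ and a vector $\zeta$ with $\|\zeta\|\le G$. If $\|x\|\ge4R$ or $v$ is $i$-quiet, then $\Psi_i(x)\ge F^*+\ell$, and $|\zeta_c|\le G|v_c|$ whenever $\mathrm{st}(c)>i$.

*Proof.* Let

$$\theta(\rho)=\frac{\big(\exp(-\tfrac18H(\ln(\rho/n^2)))-n^{-2}\big)_+^2}{(1-n^{-2})^2}.$$

Then $\theta=1$ on $[0,n^2]$ and $\theta=0$ on $[2n^{18},\infty)$. Also $|\rho\theta'|+|\rho^2\theta''|\le C$ and $\rho\theta'\ge-\theta/4-n^{-2}$. Define

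$$\tau(r)=d+(\ell+3-d)\,\omega(r-1),\qquad E_i(r,v)=\omega(r-2)\,\theta(\|v\|)\,S_i^{\tau(r)}(v),$$

$$\Psi_i(u,v)=\frac{\|u\|^2+\|v\|^2}{2n}+E_i(\|u\|/R,\,v).$$

The first and second derivatives of $E_i$ are bounded by $n^{C_1}$ for an absolute constant $C_1\ge19$, and $E_i$ is constant in $r$ for $r\le1$. Take $R=n^{C_1+3}$. Then the $uu$ and $uv$ blocks of the Hessian of the last term have norm at most $\varepsilon\triangleq n^{-2}$. The $vv$ block is bounded by $C$, because $S_i^\tau\le C\|v\|^2$ and $\|\nabla S_i^\tau\|\le C\|v\|$ for $\|v\|\ge n^2$. This proves the smoothness claim.

If $\|x\|\ge n^2$, then $\Psi_i\ge n^3/2$. Otherwise $E_i=S_i^{\ell+3}$. This gives (b) and, with (10), the bound on the value in (c).

The last term of $\Psi_i$ and its gradient vanish for $\|x\|\ge4R$. Its $u$-gradient is $\alpha'u$ with $|\alpha'|\le1$. Take $\alpha=\frac1n+\alpha'$ and $\zeta=\nabla_vE_i-\alpha'v$. If $v$ is $i$-quiet and $\mathrm{st}(c)>i$, then by (10) only the factor $\theta(\|v\|)$ contributes to $\partial_cE_i$. So $\zeta_c$ is $v_c$ times a polynomially bounded factor. This proves (c).

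It remains to prove the PL inequality. Write $f=\frac1{2n}\|u\|^2+\langle\xi,u\rangle+Q(u,v)$. We first fix $u$. Put $r=\|u\|/R$ and $S=\omega(r-2)\sum_i\pi_iS_i^{\tau(r)}$, so that $Q(u,\cdot)=\frac1{2n}\|v\|^2+\theta S$.

The function $\frac1{2n}\|v\|^2+S$ satisfies the PL inequality with constant $1/(Cn)$. For $r\le2$ this is Lemma 3. For $r\ge2$ it holds because $\tau(r)=d$ and $S$ is convex. This function agrees with $Q(u,\cdot)$ on the ball $\|v\|\le n^2$, which contains the minimizers of both.

Outside that ball we use $\langle\nabla S,v\rangle\ge S-Cn$. This follows from convexity of the terms other than $\varphi$ and the $H$-terms, convexity of the $H$-terms in $a$, and the bounds $|s\chi'|\le C$ and $\varphi+|s\varphi'|\le C\ell$. For $\|v\|\ge n^2$ it gives

$$\langle\nabla_vQ,v\rangle\ge\frac{\|v\|^2}n+\frac34\theta S-Cn-\frac S{n^2}\ge\frac34Q .$$

Since $\|v\|^2\le2nQ$, we get $Q\le4n\|\nabla_vQ\|^2$ there.

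A smooth PL function with constant $\mu$ satisfies $\operatorname{dist}(v,\operatorname{argmin})\le\|\text{gradient at }v\|/\mu$ [11]. Thus, for some $K\le Cn$ and all $(u,v)$,

$$Q(u,v)-\min Q(u,\cdot)\le K\|\nabla_vQ\|^2,\qquad\operatorname{dist}\big(v,\operatorname{argmin}Q(u,\cdot)\big)\le K\|\nabla_vQ\| .$$

Now let $g=\|\nabla f(u,v)\|$. The function $f$ is coercive. Choose a minimizer $(\bar u,\bar v)$ in which $\bar v$ is the minimizer of $Q(\bar u,\cdot)$ nearest to $v$. With $\rho=\|u-\bar u\|$, we have $\|v-\bar v\|\le K(g+\varepsilon\rho)$. Using $Q(u,v)\le Q(u,\bar v)+Kg^2$ and strong convexity of $f(\cdot,\bar v)$,

$$\begin{aligned}\gamma_f(u,v)&\le Kg^2+\langle\nabla_uf(u,\bar v),u-\bar u\rangle-\tfrac12(\tfrac1n-\varepsilon)\rho^2\\&\le Kg^2+\big(g+\varepsilon K(g+\varepsilon\rho)\big)\rho-\tfrac12(\tfrac1n-\varepsilon)\rho^2\\&\le Kg^2+2g\rho-\frac{\rho^2}{4n}\le(K+4n)g^2 .\qquad∎\end{aligned}$$

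Let $U$ be a uniformly random $N\times m$ matrix with orthonormal columns $U_c$. Regard $\Psi_i$ as a function on $\mathbb R^N$ through $v=U^\top x$ and $u=x-Uv$. Given $U$, let $\xi_1,\xi_2,\dots$ be independent uniform unit vectors orthogonal to its columns.

**Lemma 5.** Divide the rounds $1,\dots,T'$ into consecutive stages $1,\dots,M$. Let $\sigma_t>0$ satisfy $\sum_t\sigma_t^{-2}\le(d/(10RG))^2$ over each stage. In round $t$ of stage $i$, present the loss $\Psi_i+\sigma_t\langle\xi_t,\cdot\rangle$. If $N$ is large enough in terms of $n$, $T'$ and $(\sigma_t)$, then for every learner, with probability at least $\frac12$, every round $t$ of every stage $i$ satisfies $\Psi_i(x_t)\ge F^*+\ell$.

*Proof.* Condition on the learner's random seed. Write $o(1)$ for a quantity that tends to zero in probability as $N\to\infty$, uniformly over learners. Let $g_t$ be the observed gradient. Let $\Pi_t$ be the orthogonal projection onto the span of $x_1,g_1,\dots,x_t,g_t$, and let $\Pi_t'$ be the same projection without $g_t$.

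*Adding a query.* Given the first $t$ observations, the law of $(U,\xi_1,\dots,\xi_{T'})$ is invariant under the orthogonal maps that fix the range of $\Pi_t$ pointwise. This holds for $t=0$. It is inherited from one round to the next, because under a map fixing $x_t$ the observed value is invariant and the observed gradient is equivariant.

Hence any unit vector $z$ that is determined by the first $t-1$ observations and has $\Pi_{t-1}z=0$ satisfies $\mathbb E\langle U_c,z\rangle^2\le1/(N-2T')$. It follows that

$$\|\Pi_t'U_c\|^2=\|\Pi_{t-1}U_c\|^2+o(1).\tag{11}$$

*Adding a gradient.* Given $U$, the vector $\xi_t$ is independent of $\Pi_t'$. So $\mathbb E\|\Pi_t'\xi_t\|^2\le2T'/(N-m)$. By Lemma 4(c), the new part of the gradient is

$$(I-\Pi_t')g_t=(I-\Pi_t')U\zeta+\sigma_t\xi_t+o(1).$$

Its inner product with $\xi_t$ is $\sigma_t+o(1)$, which bounds its norm from below. Therefore

$$\|\Pi_tU_c\|^2\le\|\Pi_t'U_c\|^2+\sigma_t^{-2}\min\big\{G,\ |\zeta_c|+G\|\Pi_t'U_c\|\big\}^2+o(1).\tag{12}$$

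*Induction.* We claim that, in round $t$ of stage $i$,

$$\|\Pi_t'U_c\|^2\le\begin{cases}o(1),&\mathrm{st}(c)>i,\\G^2\sum_{t'<t,\ t'\text{ in stage }i}\sigma_{t'}^{-2}+o(1),&\mathrm{st}(c)=i .\end{cases}$$

For $t=1$ this is (11). Suppose it holds in round $t$. The coordinates of $v=U^\top x_t$ satisfy $|v_c|\le\|x_t\|\,\|\Pi_t'U_c\|$. If $\|x_t\|\le4R$, we get $|v_c|\le0.4\,d+o(1)$ for $\mathrm{st}(c)=i$, and $v_c=o(1)$ for $\mathrm{st}(c)>i$.

With probability tending to one, therefore, either $\|x_t\|\ge4R$ or $v$ is $i$-quiet. Lemma 4(c) gives $\Psi_i(x_t)\ge F^*+\ell$. It also gives $\zeta_c=o(1)$ for $\mathrm{st}(c)>i$; recall that $\zeta=0$ when $\|x_t\|\ge4R$. Now (12) and (11) prove the claim for round $t+1$, also when that round starts a new stage. The numbers of rounds and coordinates do not depend on $N$, so the lemma follows. ∎

**Proof of Theorem 2.** Suppose $T\ge M$, and put

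$$k_{\max}=\lfloor\log_MT\rfloor,\qquad B_k=M^{k-1},\qquad\Lambda=2(10RG/d)^2 .$$

Take $k_{\max}$ independent copies $(U^k,\xi^k_1,\xi^k_2,\dots)$ of the random construction, with functions $\Psi^k_i$. They act on separate blocks $x^k\in\mathbb R^N$ of $x$. In copy $k$, round $t$ belongs to stage $i_k(t)=\min\{\lceil t/B_k\rceil,M\}$. Let

$$\sigma_{k,t}^2=\Lambda\sqrt{B_k\min\{t,B_k\}}\quad\text{for }t\le MB_k,\qquad\sigma_{k,t}=0\quad\text{afterwards},$$

$$f_t(x)=\sum_{k=1}^{k_{\max}}\frac1{B_k}\Big[\Psi^k_{i_k(t)}\big(\sqrt{B_k}\,x^k\big)+\sigma_{k,t}\big\langle\xi_t^k,\sqrt{B_k}\,x^k\big\rangle\Big].$$

The game is $\mathcal L(x,y)=\sum_ty_tf_t(x)$ with $y$ in the simplex, and the opponent plays $f_1,\dots,f_T$ in order.

*Assumption 1 holds.* The rescaling and the sum over separate blocks preserve smoothness and PL constants. By Lemma 4(a), every realization has $L\le C$ and $\mu\ge1/(Cn)$.

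For each $t$, at most one $k$ satisfies $B_k<t\le MB_k$. For the indices with $B_k\ge t$, the ratios $\sigma_{k,t}^2/B_k$ decrease geometrically. Hence $\sum_k\sigma_{k,t}^2/B_k\le3\Lambda$, and $\|\nabla f_t(0)\|^2\le C(G^2+\Lambda)$. The same bound holds for mixtures, so by the PL inequality we may take $\Delta=n^C$.

*The regret.* In copy $k$, over each stage of the first $MB_k$ rounds, we have $\sum_t\sigma_{k,t}^{-2}\le2/\Lambda$. Lemma 5 thus applies to each copy, with the other copies treated as part of the learner's seed.

We may assume $\mathbb E\|x_t\|^2<\infty$, since otherwise the expected regret is infinite. The linear terms then have mean zero at $x_t$. They vanish at the comparator $x^k=U^kv^*/\sqrt{B_k}$. By Lemmas 4(b) and 5, for large $N$,

$$\mathbb E[\mathrm{Reg}_T]\ge\sum_{k=1}^{k_{\max}}\frac1{B_k}\cdot MB_k\cdot\frac\ell2\ge\frac{M\log T}{4\log M}.$$

By averaging, some fixed realization of the game achieves this bound.

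*Parameters.* Choose $n=\lfloor\kappa/C_2\rfloor$, with the absolute constant $C_2\ge1$ large enough that $L/\mu\le\kappa$. Then $\frac12n^{n/6}\le M\le\kappa^\kappa\le T$. Dividing the last display by $\Delta=n^C$ proves the theorem for $\kappa\ge\kappa_0$. ∎

### C. The deterministic lower bound

**Proof of Theorem 3.** Fix a unit vector $a$. Run the learner with the feedback "value $9/2$, gradient $-a$" in every round, and let $x_1,\dots,x_T$ be its plays. Choose a unit vector $e$ orthogonal to $a,x_1,\dots,x_T$. Write $r=\langle a,x\rangle$ and $s=\langle e,x\rangle$.

Let $\chi$ be smooth and nonincreasing, with $\chi=1$ on $(-\infty,0]$, $\chi=0$ on $[\frac32,\infty)$ and $|\chi'|\le1$. For $y$ in the unit disk, define

$$\mathcal L(x,y)=\tfrac12(s-3)^2+\chi(s)\big[y_1\sin(3s-r)+y_2\cos(3s-r)\big].$$

Its gradient in $x$ is $C$-Lipschitz, and $0\le\mathcal L\le(s-3)^2$. The bracket is constant in the direction $3a+e$, so the derivative of $\mathcal L$ in that direction has magnitude at least $|s-3|/3$. Hence $\|\nabla_x\mathcal L\|^2\ge\mathcal L/90$. Assumption 1 holds with an absolute constant $\kappa$ and $\Delta=11/2$.

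Let the opponent play $y_t=(\cos r_t,\sin r_t)$, where $r_t=\langle a,x_t\rangle$. The bracket becomes $\sin(3s-r+r_t)$. At $x_t$ we have $s=0$, so the value is $9/2$ and the gradient is $-3e+3e-a=-a$, as in the simulation. The point $3e$ has zero loss in every round. Thus $\mathrm{Reg}_T=\frac92T\ge\frac45\Delta T$. ∎
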